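\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}

\title[Convex quartic fractional programs without SOS-convexity]{Polynomial-size SDP problems for convex quartic fractional programs without SOS-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct semidefinite programming (SDP) representations of polynomial size for convex quartics that need not be SOS-convex.
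Every convex quartic form in $n$ variables agrees, up to the dimension-free factor $3+\eps,$ with the square of an SOS-convex semi-algebraic function defined by a matrix inequality of order $O(n^{3/2}/\eps).$
In contrast, approximation by any sum of squares polynomial may lose a factor of order $\sqrt n/\log n.$
We also prove that every quartic between $q^2$ and $\frac43q^2,$ with $q$ a non-negative quadratic, has an exact SDP representation of size $O(n^2),$ although it need not be a sum of squares.
As a result, a single SDP problem solves the corresponding fractional programs, within a constant factor in general and exactly in the latter case.
\end{abstract}
\maketitle

\section{Introduction}\label{sect:1}
We are concerned with the fractional program
\begin{align}\label{FP}
\min_{x\in\R^n}\left\{\frac{f_{m+1}(x)}{-f_{m+2}(x)}\colon f_i(x)\le0,\ i=1,\ldots,m\right\},\tag{FP}
\end{align}
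where all $f_i\colon\R^n\to\R$ are convex, the feasible set $K$ is nonempty, and $f_{m+1}\ge0,$ $f_{m+2}<0$ on $K.$
The classical method of Dinkelbach \cite{Dinkelbach} treats \eqref{FP} through a parametric family of convex problems.
Yang, Jiao and Lee \cite{YJL} showed that, under regularity assumptions, a single SDP problem is enough if the $f_i$ are SOS-convex semi-algebraic functions in the sense of Chieu et al.~\cite{Chieu}.
For data of fixed degree, that SDP problem has polynomial size.

It is natural to ask how much of this depends on SOS-convexity and how much on convexity alone.
The question first arises in degree four.
Convex polynomials need not be SOS-convex \cite{AP}, and a convex quartic form need not even be a sum of squares \cite{Blekherman,Saunderson}.
Compact convex semi-algebraic sets with smooth, positively curved boundary do have SDP representations \cite{HN,Scheiderer}, but those theorems give no polynomial bound on the size.
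Every norm can be approximated by roots of SOS-convex forms \cite{AKH}, but the guarantee requires the degree to grow with the dimension.
Convex polynomials can be minimized over polyhedra in polynomial time \cite{SSW}, by an ellipsoid method that yields no SDP representation.
To our knowledge, the general polynomial-size representations of convex polynomials known so far require a sum of squares certificate of convexity; see \cite{HN,Lasserre} and \cite[Section 2.3]{FGPST}.

In this paper, we show that small representations of quartics exist without such a certificate.
Our contributions are the following.
\begin{itemize}
\item[(i)] For {\it every} convex quartic form $f$ there is an SOS-convex semi-algebraic function $\varphi,$ with an index set of size $O(n^{3/2}/\eps),$ such that $f\le\varphi^2\le(3+\eps)f$ (Theorem~\ref{thm1}).
Hence one SDP problem of polynomial size solves \eqref{FP} within an absolute constant factor for any non-negative convex quartic numerator.
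The same construction approximates a class of nonconvex ratios (Corollary~\ref{cor2}).
\item[(ii)] The nonsmooth class of \cite{Chieu,YJL} cannot be replaced here by SOS-convex polynomials.
Some convex quartic forms are not within a factor $c\sqrt n/\log n$ of any sum of squares (Theorem~\ref{thm2}).
\item[(iii)] A quartic has an {\it exact} representation of size $O(n^2),$ the same order as in the SOS-convex case, if it lies between $q^2$ and $\frac43q^2$ for a non-negative quadratic $q.$
The same holds on the unit ball if the Hessian lies between $I$ and $\frac43I$ there (Theorem~\ref{thm3}).
Such quartics may make the SDP dual of \cite{YJL} infeasible (Example~\ref{ex1}).
\end{itemize}
We do not settle whether every convex quartic has an exact representation of polynomial size.

The proof of (i) repeatedly averages a function with its polar, a device due to Asplund \cite{Asplund}.
Here polarity is taken on the positive semidefinite cone, with respect to a bilinear form attached to $f$ that is in general indefinite.
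The proof of (iii) constructs a positive semidefinite factorization in the sense of \cite{GPT}.
It uses a doubling argument modeled on Lax's theorem on symmetrizable operators \cite{Lax}.

Section~\ref{sect:2} collects notation and known facts.
Section~\ref{sect:3} contains the representation theorems, their application to \eqref{FP}, and examples.
Section~\ref{sect:4} concludes the paper.

\section{Notation and preliminaries}\label{sect:2}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\B$ for the closed unit ball of $\R^n.$
The space $S^n$ of symmetric matrices carries the inner product $\langle Y,Z\rangle:={\rm tr}(YZ),$ and $S^n_+$ is its positive semidefinite cone.

\subsection{Convex analysis}
\begin{definition}
A set {\it has size $t$} if it is the image under an affine map of a set $\{z\in\R^p\colon A_0+\sum_iz_iA_i\succeq0\},$ where the $A_i$ are symmetric matrices of order at most $t.$
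A function has size $t$ if its epigraph does.
\end{definition}
Linear equations may be added at no cost, by parametrizing their solution set.
In particular, a point has size $0.$
Sizes add under products, intersections and sums, and they do not increase under affine images and preimages.

\begin{lemma}\label{lem:polar}
If a nonempty set $\Omega$ has size $t,$ then $\{(c,r)\colon\langle c,y\rangle\le r\ \forall y\in\Omega\}$ has size $t+1.$
\end{lemma}
\begin{proof}
Write $\Omega=\{\pi(z)\colon A(z)\succeq0\},$ and let $U$ be the range of a feasible $A(z)$ of maximal rank.
Then $U$ contains the range of every feasible $A(z).$
Restricting $z$ to the affine space on which ${\rm range}\,A(z)\subseteq U,$ and compressing $A$ to $U,$ we may assume strict feasibility.
By SDP duality, $(c,r)$ then belongs to the stated set if and only if $r-\langle c,\pi(z)\rangle=\langle X,A(z)\rangle+s$ identically in $z,$ for some $X\succeq0$ and $s\ge0.$
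\end{proof}

\subsection{Real polynomials}
A {\it quartic} is a polynomial of degree at most four, and a {\it form} is a homogeneous polynomial.
The {\it polarization} of a quartic form $p$ is the symmetric $4$-linear form $T$ with $T(x,x,x,x)=p(x).$
Thus $v^T\nabla^2p(x)v=12\,T(x,x,v,v).$

\begin{lemma}[{\cite{Banach}}]\label{lem:banach}
If $|p(x)|\le\|x\|^4$ for all $x,$ then $|T(u_1,u_2,u_3,u_4)|\le\prod_i\|u_i\|$ for all $u_1,\ldots,u_4.$
\end{lemma}

For a polynomial $f,$ put $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$

\begin{lemma}\label{lem:identities}
Let $h:=x-y.$ If $f$ is a quartic with degree four part $f^{(4)},$ then
\begin{equation}\label{id1}
D_f(x,y)=\tfrac13h^T\nabla^2f(y)h+\tfrac16h^T\nabla^2f(x)h-f^{(4)}(h).
\end{equation}
If $p$ is a quartic form with polarization $T,$ and $G(x,y):=T(h,x,x,x)-T(h,y,y,y),$ then
\begin{align}
p(h)&=3T(x,x,h,h)+3T(y,y,h,h)-2G(x,y),\label{id2}\\
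D_p(x,y)&=T(y,y,h,h)-T(x,x,h,h)+2G(x,y).\label{id3}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{id1}, restrict $f$ to the line $y+\tau h$ and check the monomials $1,\tau,\ldots,\tau^4.$
Identity \eqref{id2} follows by multilinear expansion from $(s-t)^4=3(s^2+t^2)(s-t)^2-2(s-t)(s^3-t^3).$
Together they give \eqref{id3}.
\end{proof}

A polynomial $f$ is {\it SOS-convex} if $\nabla^2f=FF^T$ for a polynomial matrix $F.$
Following \cite{Chieu}, a function
$$\varphi(x)=\max_{y\in\Omega}\Big\{h_0(x)+\sum_jy_jh_j(x)\Big\}$$
is {\it SOS-convex semi-algebraic} if the $h_j$ are polynomials, the index set $\Omega$ is nonempty, compact and of some finite size $t,$ and $h_0+\sum_jy_jh_j$ is SOS-convex for each $y\in\Omega.$

\begin{lemma}\label{lem:sosc}
If all $h_j$ have degree at most $2d,$ then $\varphi$ has size $t+1+\binom{n+d}{d}.$
\end{lemma}
\begin{proof}
Consider the linear functionals $L$ on polynomials of degree at most $2d$ that are non-negative on squares and satisfy $L(1)=1.$
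They form a set of size $\binom{n+d}d$ containing all point evaluations, and $L(h)\ge h(L(x))$ for every SOS-convex $h$ of degree at most $2d$ \cite{Lasserre}.
Thus $\varphi(\overline x)\le r$ if and only if some such $L$ satisfies $L(x)=\overline x$ and $L(h_0)+\sum_jy_jL(h_j)\le r$ for all $y\in\Omega.$
Now apply Lemma~\ref{lem:polar}.
\end{proof}

\subsection{Probabilistic estimates}
The unit sphere of $\R^n$ has an $\eta$-net with at most $(1+2/\eta)^n$ points.
The next estimates are needed only in Theorem~\ref{thm2} and Example~\ref{ex1}.
Part (a) is from \cite{Maurer}, and parts (b) and (c) are from \cite{Tropp}.

\begin{lemma}\label{lem:prob}
\begin{itemize}
\item[{\rm(a)}] If $Z_1,\ldots,Z_N\ge0$ are independent and identically distributed (i.i.d.), then for $t>0,$
$$\Prob\Big(\frac1N\sum_iZ_i\le\E Z_1-t\Big)\le\exp\Big(-\frac{Nt^2}{2\E Z_1^2}\Big).$$
\item[{\rm(b)}] If $w_1,\ldots,w_N\in\R^d$ are i.i.d., $\E w_1w_1^T=I$ and $\|w_1\|^2=d,$ then $\frac1N\sum_iw_iw_i^T\preceq2I$ with probability at least $1-d(e/4)^{N/d}.$
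\item[{\rm(c)}] If $B_i\in S^d$ and the $\epsilon_i$ are independent uniform signs, then for $t>0,$
$$\Prob\Big(\Big\|\sum_i\epsilon_iB_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\|\sum_iB_i^2\|}\Big).$$
\end{itemize}
\end{lemma}

\section{Main Results}\label{sect:3}
We first represent the functions occurring in \eqref{FP}, and then pass to the ratio.

\subsection{A dimension-free approximation of convex quartics}
Let $f$ be a convex quartic form with polarization $T.$
For $Y,Z\in S^n,$ define
$$Q(Y,Z):=\sum_{i,j,k,l}T(e_i,e_j,e_k,e_l)Y_{ij}Z_{kl},$$
where $e_1,\ldots,e_n$ is the standard basis, and define $H\colon S^n\to S^n$ by $\langle H(Z),Y\rangle=Q(Y,Z).$
The symmetric bilinear form $Q$ satisfies $Q(xx^T,xx^T)=f(x).$
Although $Q$ may be indefinite, a Cauchy--Schwarz inequality survives on $S^n_+.$
Related inequalities for convex forms appear in \cite{ElKhadir}.

\begin{lemma}\label{lem:CS}
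Let $Y,Z\in S^n_+$ and $x\in\R^n.$
\begin{itemize}
\item[{\rm(a)}] $Q(Y,Z)\ge0;$ equivalently, $H(S^n_+)\subseteq S^n_+.$
\item[{\rm(b)}] If $g$ is a centered Gaussian vector with covariance $Z,$ then $\E f(g)=3Q(Z,Z).$
\item[{\rm(c)}] $Q(xx^T,Z)^2\le3f(x)\,Q(Z,Z).$
\end{itemize}
\end{lemma}
\begin{proof}
Convexity gives $Q(xx^T,vv^T)=T(x,x,v,v)\ge0,$ and (a) follows by linearity.
For (b), use $\E g_ig_jg_kg_l=Z_{ij}Z_{kl}+Z_{ik}Z_{jl}+Z_{il}Z_{jk}$ and the symmetry of $T.$
Finally, for every $s\in\R,$
$$0\le\E\,T(sx+g,sx+g,sx-g,sx-g)=s^4f(x)-2s^2Q(xx^T,Z)+3Q(Z,Z).$$
Together with (a), this gives (c).
\end{proof}

For a nonempty compact convex set $\Omega\subseteq S^n_+,$ let $\sigma_\Omega(Y):=\max_{A\in\Omega}\langle A,Y\rangle.$
Call $\Omega$ {\it admissible} if
$$\sigma_\Omega(Y)\ge\sqrt{Q(Y,Y)}\quad\text{for all }Y\in S^n_+.$$
The next lemma improves an admissible set by an operation that preserves SDP representability.

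\begin{lemma}\label{lem:step}
Suppose that $f(x)>0$ for $x\ne0,$ and let $\Omega$ be admissible of size $t.$ Put
\begin{equation}\label{step}
\Omega^\sharp:=\{H(Z)\colon Z\succeq0,\ \sigma_\Omega(Z)\le1\},\qquad\Omega^+:=\tfrac12(\Omega+\Omega^\sharp).
\end{equation}
Then $\Omega^+$ is admissible, has size $2t+n+1,$ and
\begin{equation}\label{contract}
\sigma_{\Omega^+}(xx^T)\le\tfrac12\sigma_\Omega(xx^T)+\tfrac12\sqrt{3f(x)},\quad x\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:CS}(b), $Q(Z,Z)>0$ on $S^n_+\setminus\{0\}.$
Every $Z$ in \eqref{step} satisfies $Q(Z,Z)\le1$ by admissibility.
Hence $\Omega^\sharp$ is a nonempty compact convex subset of $S^n_+,$ and Lemma~\ref{lem:CS}(c) gives $\sigma_{\Omega^\sharp}(xx^T)\le\sqrt{3f(x)}.$
This proves \eqref{contract}.

For $Y\in S^n_+\setminus\{0\},$ the choice $Z=Y/\sigma_\Omega(Y)$ yields
$$\sigma_{\Omega^+}(Y)\ge\frac12\left(\sigma_\Omega(Y)+\frac{Q(Y,Y)}{\sigma_\Omega(Y)}\right)\ge\sqrt{Q(Y,Y)}.$$
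So $\Omega^+$ is admissible.
By Lemma~\ref{lem:polar}, $\Omega^\sharp$ has size $t+1+n,$ which gives the size of $\Omega^+.$
\end{proof}

\begin{theorem}[\textbf{dimension-free approximation}]\label{thm1}
Let $f$ be any convex quartic form on $\R^n,$ and let $0<\eps\le1.$
There is a nonempty compact set $\Omega\subseteq S^n_+$ of size $28n^{3/2}/\eps$ such that the SOS-convex semi-algebraic function
$$\varphi(x):=\max_{A\in\Omega}x^TAx$$
satisfies
$$f(x)\le\varphi(x)^2\le(3+\eps)f(x)\quad\text{for all }x\in\R^n.$$
Moreover, $\Omega$ is admissible, and $\varphi^2$ has size $O(n^{3/2}/\eps).$
\end{theorem}
\begin{proof}
The function $f^{1/4}$ is a seminorm, being the gauge of the symmetric convex set $\{f\le1\}.$
Passing to the quotient by its kernel and pulling $\Omega$ back afterwards, we may assume that $f(x)>0$ for $x\ne0.$

We start from an analogue of the Lewis ellipsoid \cite{Lewis}.
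Let $Y_*$ maximize $\det Y$ on the compact set $\{Y\succeq0\colon Q(Y,Y)\le n\}.$
Then $Y_*\succ0$ and $Q(Y_*,Y_*)=n.$
The Lagrange condition gives $Y_*^{-1}=\lambda H(Y_*),$ and pairing with $Y_*$ shows that $\lambda=1.$
Put $\Omega_0:=\{Y_*^{-1}\}.$
Every $Y\succeq0$ satisfies $Y\preceq\langle Y_*^{-1},Y\rangle Y_*.$
By Lemma~\ref{lem:CS}(a),
$$Q(Y,Y)\le\langle Y_*^{-1},Y\rangle\,Q(Y_*,Y)=\sigma_{\Omega_0}(Y)^2,$$
so $\Omega_0$ is admissible.
By Lemma~\ref{lem:CS}(c), $\sigma_{\Omega_0}(xx^T)=Q(xx^T,Y_*)\le\sqrt{3nf(x)}.$

Now let $\Omega_{k+1}:=\Omega_k^+.$
By Lemma~\ref{lem:step} and induction, $\Omega_k$ is admissible, has size $(2^k-1)(n+1),$ and
$$\sqrt{f(x)}\le\sigma_{\Omega_k}(xx^T)\le(1+2^{-k}\sqrt n)\sqrt{3f(x)}.$$
Choose $k$ with $7\sqrt n/\eps\le2^k<14\sqrt n/\eps,$ and take $\Omega:=\Omega_k.$
Since $3(1+\eps/7)^2\le3+\eps,$ the stated bounds follow.
Each $x^TAx$ with $A\succeq0$ is SOS-convex.
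The size of $\varphi^2$ follows from Lemma~\ref{lem:sosc} with $d=1,$ using one more $2\times2$ block for the square.
\end{proof}

\begin{remark}
The matrix $Y_*$ only serves to make the size independent of the coefficients of $f.$
If $\|x\|^4\le f(x)\le\kappa\|x\|^4,$ then $\{\sqrt\kappa I\}$ is admissible by Lemma~\ref{lem:banach}.
Starting from this set, \eqref{step} is an explicit recursion in the coefficients of $f$ and gives size $O(n\sqrt\kappa/\eps).$
\end{remark}

Homogeneity can be dropped at the cost of a larger constant.

\begin{corollary}\label{cor1}
For every non-negative convex quartic $f$ on $\R^n,$ there is a convex function $F$ of size $O(n^{3/2})$ with $f\le F\le30f.$
\end{corollary}
\begin{proof}
A convex polynomial that is bounded below attains its infimum \cite{BK}, say at $x_*.$
Write $f(x_*+h)=f(x_*)+q(h)+c(h)+f^{(4)}(h),$ with forms of degrees two, three and four.
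Both $q$ and $f^{(4)}$ are convex.
Convexity along lines gives $2q+6\tau c+12\tau^2f^{(4)}\ge0$ for all $\tau\in\R.$
Hence $c^2\le\frac83qf^{(4)},$ and so $|c|\le\theta(q+f^{(4)})$ with $\theta:=\sqrt{2/3}.$
Apply Theorem~\ref{thm1} to $f^{(4)}$ with $\eps=1/40,$ and set
$$F(x_*+h):=f(x_*)+(1+\theta)\big(q(h)+\varphi(h)^2\big).$$
Then $f\le F\le(3+\frac1{40})\frac{1+\theta}{1-\theta}f\le30f.$
\end{proof}

\subsection{Sums of squares do not suffice}
The function $\varphi^2$ in Theorem~\ref{thm1} is in general not a polynomial.
We now show that no sum of squares polynomial can take its place.
The construction subtracts almost the whole mean from a random sum of fourth powers.

\begin{theorem}[\textbf{distance from sums of squares}]\label{thm2}
There is an absolute constant $c>0$ with the following property.
For all large $n,$ there is a nonzero convex quartic form $f$ on $\R^n$ such that, if a sum of squares $s$ satisfies $f\le s\le\Gamma f,$ then
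$$\Gamma\ge c\,\frac{\sqrt n}{\log n}.$$
The same conclusion holds if $s$ is an SOS-convex polynomial.
\end{theorem}
\begin{proof}
Put $\nu:=n(n+2),$ $N:=\lceil6n^2\log n\rceil$ and $\delta:=40/\sqrt n.$
Let $a,a_1,\ldots,a_N$ be independent and uniform on the unit sphere, and define
\begin{equation}\label{spiky}
f(x):=\frac\nu N\sum_{i=1}^N\langle a_i,x\rangle^4-3(1-\delta)\|x\|^4.
\end{equation}
For unit vectors $x,v,$ the variable $Z_{x,v}(a):=\nu\langle a,x\rangle^2\langle a,v\rangle^2$ satisfies
$$\E Z_{x,v}=1+2\langle x,v\rangle^2,\qquad\E Z_{x,v}^2\le\nu^2\,\E\langle a,x\rangle^8\le105.$$
In particular, $\E_af(a)=3\delta$ for every choice of the $a_i.$
We verify three further properties, each with probability tending to one.

First, $f$ is convex.
For fixed unit $x,v,$ Lemma~\ref{lem:prob}(a) gives $\frac1N\sum_iZ_{x,v}(a_i)\ge\E Z_{x,v}-\delta/2,$ except with probability $\exp(-N\delta^2/840)\le n^{-11n}.$
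An $n^{-3}$-net of the sphere contains at most $n^{8n}$ pairs.
Replacing $(x,v)$ by a nearest pair in the net changes both sides by at most $4\nu n^{-3}=o(\delta).$
Thus, simultaneously for all unit $x,v,$
$$\frac1N\sum_iZ_{x,v}(a_i)\ge\E Z_{x,v}-\delta\ge(1-\delta)\big(1+2\langle x,v\rangle^2\big).$$
This says that $v^T\nabla^2f(x)v\ge0.$

Second, $f(a_j)\ge\nu/N$ for every $j.$
Indeed, condition on $a_j$ and apply Lemma~\ref{lem:prob}(a) to the other $N-1$ terms, with $x=v=a_j.$
A union bound over $j$ gives
$$f(a_j)\ge\frac\nu N+\frac{N-1}N(3-\delta)-3(1-\delta)\ge\frac\nu N.$$

Third, every quadratic form $q$ satisfies
\begin{equation}\label{design}
\frac1N\sum_jq(a_j)^2\le2\,\E_aq(a)^2.
\end{equation}
To see this, let $w(a)$ list an $L^2$-orthonormal basis of the quadratic forms on the sphere.
By rotation invariance, $\|w(a)\|^2$ is the constant $d:=n(n+1)/2.$
Since $d(e/4)^{N/d}\to0,$ Lemma~\ref{lem:prob}(b) gives \eqref{design}.

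Fix the $a_i$ with these three properties.
If $s=\sum_\ell q_\ell^2\le\Gamma f,$ then $|q_\ell(x)|\le C\|x\|^2$ on $\R^n$ for some $C,$ so each $q_\ell$ is a quadratic form.
If also $f\le s,$ then
$$\frac\nu N\le\frac1N\sum_js(a_j)\le2\,\E_as(a)\le6\Gamma\delta.$$
Therefore $\Gamma\ge\nu/(6N\delta)\ge c\sqrt n/\log n.$
Finally, an SOS-convex polynomial $s$ with $0\le s\le\Gamma f$ has $s(0)=0$ and $\nabla s(0)=0,$ and is thus a sum of squares by \cite[Lemma 8]{HN}.
\end{proof}

\subsection{Exact representations}
We turn to quartics for which no factor is lost.

\begin{definition}
A quartic $f$ on $\R^n$ is {\it pinched} if $q^2\le f\le\frac43q^2$ for some non-negative polynomial $q$ of degree at most two.
\end{definition}
For example, a positive quartic form is pinched if its maximum on the unit sphere is at most $4/3$ times its minimum.
Blekherman \cite{Blekherman} showed that forms nearly constant on the sphere are convex, and used them to prove that convex forms need not be sums of squares.

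SOS-convexity requires $D_f(x,y)$ to be a sum of squares in $(x,y)$ \cite{HN,FGPST}.
We use a weaker condition.
Let $X\subseteq\B,$ let $V$ be a finite-dimensional space of polynomials containing those of degree at most two, and let the vector $v$ list a basis of $V.$
Denote by $\mathcal P(X,V)$ the convex cone of functions on $X\times X$ of the form
\begin{equation}\label{cone}
v(x)^TW_1(y)v(x)+v(y)^TW_2(x)v(y),
\end{equation}
where $W_1,W_2$ are polynomial matrices that are positive semidefinite on $X.$
They need not be sums of squares.
Write $P\le_{\mathcal P}P'$ if $P'-P\in\mathcal P(X,V).$
We repeatedly use the following immediate rule.
\begin{itemize}
\item[(R)] Let $\xi(x,y)$ be a polynomial vector whose coordinates, as functions of $y,$ belong to $V.$
If a polynomial matrix $W(x)$ is positive semidefinite on $X,$ then $\xi^TW(x)\xi\in\mathcal P(X,V).$
The same holds with $x$ and $y$ exchanged.
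\end{itemize}

\begin{lemma}\label{lem:lift}
Let $f$ be a quartic with $D_f\in\mathcal P(X,V).$
There are a finite-dimensional space $U$ of functions on $X,$ containing the restrictions of all quartics, and a convex cone $\mathcal L\subseteq U^*$ of size $2\dim V,$ containing all point evaluations, such that each $L\in\mathcal L$ satisfies $L(vv^T)\succeq0.$
If moreover $L(1)=1,$ then
\begin{equation}\label{jensen}
L(f)\ge f(y)+\langle\nabla f(y),L(x)-y\rangle\quad\text{for all }y\in X.
\end{equation}
\end{lemma}
\begin{proof}
Write $D_f$ as in \eqref{cone}.
Let $U$ be spanned by the entries of $vv^T$ and $W_2,$ and put
$$\mathcal L:=\{L\in U^*\colon L(vv^T)\succeq0,\ L(W_2)\succeq0\},$$
where $L$ acts entrywise.
Point evaluations belong to $\mathcal L.$
For $L\in\mathcal L$ and $y\in X,$
$$L(D_f(\cdot,y))=\langle W_1(y),L(vv^T)\rangle+v(y)^TL(W_2)v(y)\ge0.$$
When $L(1)=1,$ this is \eqref{jensen}.
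\end{proof}

The Hessian terms in Lemma~\ref{lem:identities} are covered by (R), so it remains to control $G.$
A direct estimate loses a power of $n.$
The next proposition removes this loss by adding $O(n^2)$ polynomials of high degree to $V.$

\begin{proposition}\label{prop1}
Let $p$ be a quartic form on $\R^n$ with $|p(x)|\le\|x\|^4,$ and let $G$ be as in Lemma~\ref{lem:identities}.
There is a space $V$ with $\dim V\le6n^2$ such that
$$5\|x-y\|^2\pm G(x,y)\in\mathcal P(\B,V).$$
\end{proposition}
\begin{proof}
Let $T$ be the polarization of $p.$
Define $A(x)\in S^n$ by $\langle A(x)u,w\rangle=T(x,x,u,w),$ and put
$$u_j(x):=A(x)^jx,\quad j\ge0.$$
By Lemma~\ref{lem:banach}, $\|A(x)\|\le1$ and $\|u_j(x)\|\le1$ on $\B.$
Choose $k$ with $2n\le J:=2^k<4n.$
Let $V$ be spanned by the polynomials of degree at most two and the coordinates of $u_1,\ldots,u_J.$
Then $\dim V\le\binom{n+2}2+n(4n-1)\le6n^2.$

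Write $\Delta_j:=u_j(x)-u_j(y)$ and $h:=\Delta_0=x-y.$
For $j\ge1,$ let $E_j:=\|\Delta_j\|^2/j^2.$
Since $G=\langle h,\Delta_1\rangle,$ rule (R) gives $\pm2G\le_{\mathcal P}5\|h\|^2+\frac15E_1.$
It therefore suffices to prove that
\begin{equation}\label{goal}
E_1\le_{\mathcal P}25\|h\|^2.
\end{equation}

\smallskip\noindent{\it Step 1: a bound depending on $n.$} We claim that
\begin{equation}\label{crude}
E_j\le_{\mathcal P}10n\|h\|^2,\quad1\le j\le J.
\end{equation}
Let $M:=A(x)-A(y)$ and, for $0\le i<J,$ let $\xi_i:=Mu_i(y)=A(x)u_i(y)-u_{i+1}(y).$
The coordinates of $\xi_i$ belong to $V$ as functions of $y.$
From $\Delta_{i+1}=A(x)\Delta_i+\xi_i$ we obtain $\Delta_j=A(x)^jh+\sum_{i<j}A(x)^{j-1-i}\xi_i.$
Applying (R) to the vector $(h,\xi_0,\ldots,\xi_{j-1})$ gives
$$\|\Delta_j\|^2\le_{\mathcal P}(j+1)\Big(\|h\|^2+\sum_{i<j}\|\xi_i\|^2\Big).$$
For fixed $y\in\B,$ the expression $\|M\|_F^2-\|Mu_i(y)\|^2$ is a non-negative quadratic form in the entries of $M,$ which have degree at most two in $x.$
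Hence $\|\xi_i\|^2\le_{\mathcal P}\|M\|_F^2.$

Next, $M=M_1+M_2$ with $M_1:=T(h,x,\cdot,\cdot)$ and $M_2:=T(h,y,\cdot,\cdot).$
Lemma~\ref{lem:banach} gives $\|M_1\|\le\|h\|.$
So for fixed $x\in\B,$ the expression $n\|h\|^2-\|M_1\|_F^2$ is a non-negative quadratic form in $h.$
The same is true of $M_2$ for fixed $y\in\B.$
Also $\|M_1-M_2\|_F^2\in\mathcal P(\B,V).$ Thus
$$\|M\|_F^2\le_{\mathcal P}2\|M_1\|_F^2+2\|M_2\|_F^2\le_{\mathcal P}4n\|h\|^2.$$
As $(j+1)(1+4nj)\le10nj^2,$ the claim \eqref{crude} follows.

\smallskip\noindent{\it Step 2: an identity.} Put
$$\gamma_{i,j}:=T(h,\Delta_i,x,u_j(x))+T(h,\Delta_i,y,u_j(y)).$$
The symmetry of $A(x)$ and $A(y)$ gives
$$\langle\Delta_i,\Delta_{j+1}\rangle-\langle\Delta_{i+1},\Delta_j\rangle=u_i(x)^TMu_j(y)-u_i(y)^TMu_j(x).$$
Furthermore,
\begin{align*}
u_i(x)\otimes u_j(y)-u_i(y)\otimes u_j(x)&=\Delta_i\otimes u_j(x)-u_i(x)\otimes\Delta_j\\
&=\Delta_i\otimes u_j(y)-u_i(y)\otimes\Delta_j.
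\end{align*}
Pair the first right-hand side with $M_1$ and the second with $M_2.$
We find that
$$\langle\Delta_i,\Delta_{j+1}\rangle-\langle\Delta_{i+1},\Delta_j\rangle=\gamma_{i,j}-\gamma_{j,i}.$$
Summing this over the index pairs $(j+l,j-1-l),$ $0\le l<j,$ we arrive at
\begin{equation}\label{hankel}
\|\Delta_j\|^2=\langle h,\Delta_{2j}\rangle+\sum_{i=j}^{2j-1}\gamma_{i,2j-1-i}-\sum_{i=0}^{j-1}\gamma_{i,2j-1-i}.
\end{equation}

\smallskip\noindent{\it Step 3: a contraction.}
Each of the two terms of $\gamma_{i,l}$ is a bilinear form in $(h,\Delta_i)$ of norm at most one, whose coefficients depend on only one of $x$ and $y.$
So for $\lambda>0$ and $i\le J,$ rule (R) gives
$$\pm\gamma_{i,l}\le_{\mathcal P}\lambda\|h\|^2+\lambda^{-1}\|\Delta_i\|^2,\qquad2\langle h,\Delta_i\rangle\le_{\mathcal P}\lambda\|h\|^2+\lambda^{-1}\|\Delta_i\|^2.$$
Use these in \eqref{hankel}, with $\lambda=1$ for $i=0$ and $\lambda=5i$ for $i\ge1.$
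For $1\le j\le J/2,$ the result is
$$j^2E_j\le_{\mathcal P}(10j^2+2)\|h\|^2+\frac j5E_{2j}+\sum_{i=1}^{2j-1}\frac i5E_i.$$
The coefficients of the $E_i$ on the right add up to $2j^2/5.$
Consequently, if $E_i\le_{\mathcal P}C\|h\|^2$ for all $1\le i\le2j,$ then $E_j\le_{\mathcal P}(12+\frac25C)\|h\|^2.$
Starting from \eqref{crude}, induction on $l=0,\ldots,k$ now shows that
$$E_j\le_{\mathcal P}\Big(20+10n\big(\tfrac25\big)^l\Big)\|h\|^2,\quad1\le j\le2^{k-l}.$$
Since $(2/5)^k\le1/(2n),$ the case $l=k$ gives \eqref{goal}.
\end{proof}

\begin{theorem}[\textbf{exact representation}]\label{thm3}
Let $f$ be a quartic on $\R^n.$
\begin{itemize}
\item[{\rm(i)}] If $f$ is pinched, then $f$ is convex and has size $12(n+1)^2+4.$
\item[{\rm(ii)}] If $I\preceq\nabla^2f(x)\preceq\frac43I$ for all $x\in\B,$ then $\{(x,r)\colon x\in\B,\ f(x)\le r\}$ has size $12n^2+2.$
\end{itemize}
\end{theorem}
\begin{proof}
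(i) Homogenize $f$ and $q$ to degrees four and two.
The defining inequalities persist.
The homogenization of $f$ is bounded, hence constant, on each translate of the kernel of the homogenization of $q.$
After taking the quotient and changing coordinates, it suffices to prove the bound $12n^2+4$ for a form $f$ on $\R^n$ with $\|x\|^4\le f(x)\le\frac43\|x\|^4.$

Write $6f=7\|x\|^4+p,$ so that $|p(x)|\le\|x\|^4,$ and take $V$ from Proposition~\ref{prop1}.
Let $X:=\{x\colon f(x)=1\}.$
On $X$ we have $\sqrt3/2\le\|x\|^2\le1.$
By \eqref{id3},
$$6D_f(x,y)=7\big(\|x\|^2-\|y\|^2\big)^2+14\|y\|^2\|h\|^2+T(y,y,h,h)-T(x,x,h,h)+2G.$$
Rule (R) and Proposition~\ref{prop1} show that
$$6D_f(x,y)-\big(14\|y\|^2-1-1-10\big)\|h\|^2\in\mathcal P(X,V).$$
Since $14\|y\|^2\ge7\sqrt3>12$ on $X,$ we conclude that $D_f\in\mathcal P(X,V).$

Let $\mathcal L$ be given by Lemma~\ref{lem:lift}. We claim that
\begin{equation}\label{epi}
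f(\overline x)\le r\iff\exists L\in\mathcal L\colon\ L(x)=\overline x,\ \ L(1)^4\le r.
\end{equation}
If $f(\overline x)\le r,$ write $\overline x=sy$ with $s:=f(\overline x)^{1/4}$ and $y\in X,$ and let $L$ be $s$ times the evaluation at $y.$
Conversely, let $L\in\mathcal L$ and $\overline x=L(x).$
We must show that $f(\overline x)\le L(1)^4.$
If $L(1)=0,$ then $L(vv^T)\succeq0$ forces $\overline x=0.$
So we may assume, by homogeneity, that $L(1)=1$ and $\overline x\ne0.$
Then $L(f)=1,$ because $f=1$ on $X.$
Inequality \eqref{jensen} with $y=\overline x/f(\overline x)^{1/4}$ and Euler's identity give $1\ge1+4(f(\overline x)^{1/4}-1),$ that is, $f(\overline x)\le1.$
This proves \eqref{epi}.
The inequality $L(1)^4\le r$ is expressed by two $2\times2$ blocks, and (i) follows.

(ii) For a unit vector $w,$
$$24f^{(4)}(w)=w^T\big(\nabla^2f(w)+\nabla^2f(-w)-2\nabla^2f(0)\big)w\in[-\tfrac23,\tfrac23].$$
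Thus Proposition~\ref{prop1} applies to $p:=36f^{(4)},$ and \eqref{id2} gives $p(h)\le_{\mathcal P}16\|h\|^2$ with $X=\B.$
By \eqref{id1} and (R), $(\frac12-\frac{16}{36})\|h\|^2\le_{\mathcal P}D_f,$ so $D_f\in\mathcal P(\B,V).$
With $\mathcal L$ from Lemma~\ref{lem:lift}, the required set equals
$$\{(L(x),r)\colon L\in\mathcal L,\ L(1)=1,\ L(\|x\|^2)\le1,\ L(f)\le r\}.$$
Point evaluations give one inclusion.
For the other, $L(vv^T)\succeq0$ implies $\|L(x)\|^2\le L(\|x\|^2)\le1,$ and then \eqref{jensen} with $y=L(x)$ gives $f(L(x))\le L(f).$
\end{proof}

\begin{remark}
Let $p$ be an arbitrary quartic with $|p(x)|\le\mu(1+\|x\|^2)^2.$
Then $p+\sigma(1+\|x\|^2)^2$ is pinched for every $\sigma\ge7\mu,$ in every dimension.
Sum of squares certificates for regularized quartics are studied in \cite{ZC}.
Example~\ref{ex1} below shows that a threshold $\sigma/\mu$ independent of $n$ cannot guarantee such a certificate.
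\end{remark}

\subsection{Extracting optimal solutions}
We now return to \eqref{FP}.
Let $\mathcal F$ be the class of finite sums of pinched quartics and SOS-convex semi-algebraic functions.
Assume that $f_i\in\mathcal F$ for $i\ne m+1,$ and that the numerator falls under one of the following cases, which also define a constant $\alpha$:
\begin{itemize}
\item[(a)] $f_{m+1}\in\mathcal F,$ and $\alpha:=1;$
\item[(b)] $f_{m+1}$ is any convex quartic form, and $\alpha:=3+\eps$ with $0<\eps\le1;$
\item[(c)] $f_{m+1}$ is any convex quartic that is non-negative on $\R^n,$ and $\alpha:=30.$
\end{itemize}
Choose $F$ with $f_{m+1}\le F\le\alpha f_{m+1},$ namely $F:=f_{m+1}$ in case (a), $F:=\varphi^2$ from Theorem~\ref{thm1} in case (b), and the function of Corollary~\ref{cor1} in case (c).
By these results, Theorem~\ref{thm3} and Lemma~\ref{lem:sosc}, we can write
\begin{align*}
\mathcal C&:=\{(x,a,b)\colon x\in K,\ F(x)\le a,\ f_{m+2}(x)\le-b\}\\
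&\phantom{:}=\Big\{\pi_0+\Pi z\colon A_0+\sum_iz_iA_i\succeq0\Big\}
\end{align*}
for a vector $\pi_0$ and a matrix $\Pi.$
The order of the $A_i$ is at most the sum of the sizes of $F$ and the $f_i,$ $i\ne m+1.$
For fixed degrees, it is polynomial in $n,$ $1/\eps,$ the number of summands and the sizes of their index sets.

Using the Charnes--Cooper transformation \cite{CC,Schaible}, we form the SDP problem
\begin{align}\label{SDP}
\inf_{y_0,y,z,r,w}\quad&r\tag{P}\\
{\rm s.t.}\quad&(y,r,1)=y_0\pi_0+\Pi z,\notag\\
&y_0A_0+\sum_iz_iA_i\succeq0,\qquad\begin{pmatrix}y_0&1\\1&w\end{pmatrix}\succeq0.\notag
\end{align}
The last block forces $y_0>0.$

\begin{theorem}[\textbf{recovering solutions from one SDP problem}]\label{thm4}
In each of the cases {\rm(a)}--{\rm(c)},
$$\inf\eqref{FP}\le\inf\eqref{SDP}\le\alpha\inf\eqref{FP}.$$
For each feasible point of \eqref{SDP}, the vector $x:=y/y_0$ is feasible for \eqref{FP} and has objective value at most $r.$
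In case {\rm(a)}, the optimal solutions of \eqref{FP} are exactly the vectors $y/y_0$ obtained from optimal solutions of \eqref{SDP}.
\end{theorem}
\begin{proof}
A triple $(y_0,y,r)$ extends to a feasible point of \eqref{SDP} if and only if $y_0>0$ and $(y,r,1)/y_0\in\mathcal C.$
In that case $x=y/y_0$ lies in $K,$ and $1/y_0\le-f_{m+2}(x).$ Therefore
$$r\ge y_0F(x)\ge y_0f_{m+1}(x)\ge\frac{f_{m+1}(x)}{-f_{m+2}(x)}.$$
Conversely, given $x\in K,$ put $y_0:=-1/f_{m+2}(x),$ $y:=y_0x$ and $r:=y_0F(x).$
This triple extends to a feasible point, and $r\le\alpha f_{m+1}(x)/(-f_{m+2}(x)).$
All assertions follow.
\end{proof}

Theorem~\ref{thm1} also applies to ratios that lack the convex--concave structure of \eqref{FP}.
The next result is an inequality of Grothendieck type, valid for every norm given by a quartic form.
The link between covariance matrices and quadratic maximization over convex bodies is developed in \cite{BLN}.

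\begin{corollary}\label{cor2}
Let $f$ be a convex quartic form with $f(x)>0$ for $x\ne0,$ and let $\Omega$ be as in Theorem~\ref{thm1}.
For any $C\in S^n$ having a positive eigenvalue, put
$$\beta:=\max_{x\ne0}\frac{x^TCx}{\sqrt{f(x)}},\qquad\widehat\beta:=\max\{\langle C,Y\rangle\colon Y\succeq0,\ \sigma_\Omega(Y)\le1\}.$$
Then $\widehat\beta$ is the value of an SDP problem of size $O(n^{3/2}/\eps),$ and
$$\beta/\sqrt{3+\eps}\le\widehat\beta\le\sqrt3\,\beta.$$
\end{corollary}
\begin{proof}
The size follows from Lemma~\ref{lem:polar}.
For the lower bound, take $Y=xx^T/\varphi(x)$ at a maximizer $x.$
For the upper bound, let $Y$ be feasible, so that $Q(Y,Y)\le1$ by admissibility.
If $g$ is centered Gaussian with covariance $Y,$ then Lemma~\ref{lem:CS}(b) gives
\[\langle C,Y\rangle=\E g^TCg\le\beta\,\E\sqrt{f(g)}\le\beta\sqrt{3Q(Y,Y)}\le\sqrt3\,\beta.\qedhere\]
\end{proof}

\subsection{Illustrative examples}
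The first example is solved exactly by Theorem~\ref{thm4}, while its sum of squares dual gives no bound.
The separating functional is of the kind used for random tensors in \cite{HSS}.

\begin{example}\label{ex1}
Let $p(x):=\sum_{|S|=4}\epsilon_Sx^S,$ where $S$ runs over the four-element subsets of $\{1,\ldots,n\},$ $x^S:=\prod_{i\in S}x_i,$ and the $\epsilon_S$ are independent uniform signs.
At four fixed unit vectors, the polarization of $p$ is a sum $\sum_S\epsilon_Sc_S$ with $\sum_Sc_S^2\le1.$
By Lemma~\ref{lem:prob}(c) with $d=1,$ with probability tending to one it is at most $5\sqrt n$ in absolute value at all of the at most $17^{4n}$ quadruples from a $\frac18$-net.
By multilinearity, this implies $|p(x)|\le10\sqrt n\|x\|^4.$

Let $R$ be the matrix indexed by two-element subsets whose $(P,P')$ entry is $\epsilon_{P\cup P'}$ if $P\cap P'=\emptyset,$ and zero otherwise.
Then $R=\sum_S\epsilon_SB_S$ with $\sum_SB_S^2=\binom{n-2}2I.$
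By Lemma~\ref{lem:prob}(c), $\|R\|\le\rho:=2n\sqrt{\log n}$ with probability tending to one.
Fix signs satisfying both bounds. The form
$$f(x):=7\|x\|^4+\frac{p(x)}{10\sqrt n}$$
lies between $6\|x\|^4$ and $8\|x\|^4,$ so it is pinched.

Define a linear functional on quartic forms by $L(x_i^4)=L(x_i^2x_j^2)=1,$ $L(x^S)=-\epsilon_S/\rho,$ and $L=0$ on the other monomials.
For a quadratic form $q=\sum_ia_ix_i^2+\sum_{|P|=2}b_Px^P,$
$$L(q^2)=\Big(\sum_ia_i\Big)^2+\|b\|^2-\rho^{-1}b^TRb\ge0.$$
On the other hand, $L(f)=7n^2-\binom n4/(10\rho\sqrt n)<0$ for large $n.$
So $f$ is not a sum of squares, and the same is true with any fixed constant in place of $7.$

For $\|c\|\le1,$ consider
$$\min_{x\in\R^n}\left\{\frac{f(x)+1}{2+\langle c,x\rangle}\colon\|x\|^2-1\le0\right\}.$$
The dual problem of \cite{YJL}, written for these data, asks for $\gamma,\lambda\ge0$ such that $f+1-\gamma(2+\langle c,x\rangle)+\lambda(\|x\|^2-1)$ is a sum of squares.
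It is infeasible, because the top-degree part of a sum of squares is again a sum of squares.
By Theorem~\ref{thm4}, the problem \eqref{SDP}, of size $O(n^2),$ yields the optimal value and an optimal solution.\qed
\end{example}

The second example shows where the constant $3$ comes from.

\begin{example}\label{ex2}
On $\R\times\R^n,$ let
$$f(x_0,x):=x_0^4+6x_0^2\|x\|^2+\|x\|^4=\max_{\|w\|=1}\tfrac12\big((x_0+\langle w,x\rangle)^4+(x_0-\langle w,x\rangle)^4\big).$$
This form is convex.
For $e_0:=(1,0)$ and $Z:={\rm diag}(0,I/n),$ we have $f(e_0)=1,$ $Q(e_0e_0^T,Z)=1$ and $Q(Z,Z)=(n+2)/(3n).$
Thus $Q$ is indefinite for $n\ge2,$ and the constant in Lemma~\ref{lem:CS}(c) is the best one valid in all dimensions.
This does not show that the constant in Theorem~\ref{thm1} is optimal.\qed
\end{example}

\section{Conclusions}\label{sect:4}
We showed that, in degree four, the parameter-free SDP approach extends beyond SOS-convex data.
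Convexity of a non-negative quartic numerator already gives one SDP problem of polynomial size whose loss does not depend on the dimension, although no sum of squares approximation can achieve this.
For pinched quartics, the SDP problem is exact.
It remains open whether the factor $3$ can be lowered to $1$ for all convex quartic forms, and whether a dimension-free factor is possible in higher degrees.

\end{document}
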